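# The Cost of a Long Context in Attention-Based Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An attention-based vector autoregression with $L$ lags has $O(L)$ parameters, which suggests that learning it from $T$ observations costs about $L$ in cumulative log score. We ask how far this can be improved. We consider one attention layer with fixed dimensions, standard Gaussian shocks and presample, $L\le T$, unrestricted score biases, and all other parameters bounded. Let $\beta$ bound the score kernel, and let $\varphi<1$ bound the feedback from the attention output to its future inputs. Without feedback, and with more variables than embedding dimensions, the minimax cost is $\min\{L,T^{\eta(\beta)}\}$ up to a factor $T^{o(1)}$, for an explicit exponent that rises from $1/2$ toward $1$. If $\beta\le(1-\varphi)^2/16$, the cost is $\min\{L,\sqrt T\}$ up to logarithms. If $\varphi/(1-\varphi)>2+2/\beta$, it is $L$ up to logarithms, already with one variable and one head. A single Gaussian prior attains all three rates.

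**Keywords:** Attention mechanism, vector autoregression, context length, minimax risk, density forecasting.

**JEL Classification:** C11, C32, C45, C53

## 1 Introduction

Antolín-Díaz and Rubio-Ramírez (2026), henceforth ADRR, propose attention as a way to give a vector autoregression many lags. Their case rests on a parameter count: an extra lag adds a positional effect and a score bias instead of a matrix of coefficients. Accordingly, their Corollary B.3 posits a penalty linear in the context length $L$. They give no lower bound, and there is reason to expect a smaller penalty. Attention weights lie in a simplex, and in ordinary regression a convex combination of $L$ predictors can be learned at a cumulative cost of roughly $\min\{L,\sqrt T\}$.

This paper shows that attention can keep all of this saving, part of it, or none of it. We measure cost by the minimax cumulative Kullback–Leibler risk of density forecasts. Two quantities matter. *Sharpness*, $\beta$, bounds the score kernel. *Feedback*, $\varphi$, bounds the effect of the attention output on future embeddings. In a univariate single-head model, $\varphi$ bounds the sum of the autoregressive coefficients. Define
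$$\eta(\beta)=\max\Big\{\tfrac12,\ \tfrac12\big(\beta\sqrt{\beta^2+4}-\beta^2\big)\Big\}.\tag{1}$$
For fixed dimensions, standard Gaussian shocks and presample, $L\le T$, and bounded parameters other than the score biases, we prove the following rates.

| Region | Minimax cost | Exact up to |
|---|---|---|
| $\beta\le(1-\varphi)^2/16$ | $\min\{L,\sqrt T\}$ | powers of $\log T$ |
| $\varphi=0$, more variables than embedding dimensions | $\min\{L,T^{\eta(\beta)}\}$ | $T^{o(1)}$ |
| $\varphi/(1-\varphi)>2+2/\beta$ | $L$ | powers of $\log T$ |

The last row is our main lower bound. However small $\beta>0$ is, enough persistence removes the whole benefit of the simplex. Attention favors high past observations, which raises the level of the series. A higher level makes the query larger and attention more selective. Eventually the forecast depends on a few record observations, and as these move through the window they expose the score biases one lag at a time.

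The upper bounds are all attained by independent standard normal priors, without knowledge of $\beta$ or $\varphi$. Outside the three regions we obtain bounds but not the exact exponent. The results are asymptotic, and the logarithmic factors are not optimized.

**Related literature.** The rate in the first row is familiar from convex aggregation (Juditsky and Nemirovski, 2000; Tsybakov, 2003). For Transformers, Edelman et al. (2022) and Trauger and Tewari (2024) give generalization bounds with logarithmic or no dependence on sequence length. They assume bounded inputs and norm-bounded weights, whereas here the data are unbounded and each lag has an unrestricted bias.

The closest work studies how fast a fixed attention layer, applied to independent tokens, approaches its infinite-context limit. Bohbot et al. (2025) give rates that deteriorate with sharpness. Yang (2026) finds sharp rates for Gaussian tokens, with a transition at sharpness $1/\sqrt2$ caused by a large query meeting an outlying key. The same event drives (1), and we claim no novelty for that threshold or for the approximation rate with independent, equally weighted tokens. What we add is the minimax cost of *learning* arbitrary lag weights, and an analysis of tokens that the layer itself generates. The third row shows that the independent-token threshold does not survive feedback.

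Our tools include Assouad's (1983) hypercube, the information bounds of Yang and Barron (1999), and Maurey's sampling argument (Pisier, 1981). Concentration of softmax weights on a few extremes is the freezing phenomenon of the random energy model (Derrida, 1981; Ben Arous et al., 2005). We prove a version for endogenous observations.

**Organization of the paper.** Section 2 defines the model and its cost. Sections 3 and 4 prove the lower and upper bounds. Section 5 combines them, and Section 6 closes with what remains open.

## 2 The Model and Its Cost

### 2.1 Notation and definitions

The number of variables $n$, the embedding dimension $d\le n$, and the number of heads $H$ are fixed. Let $\tau=\log T$. Positive constants $c,C$ may change from line to line and depend only on $(n,d,H,\beta,\varphi)$. We write $A\lesssim B$ if $A\le C\tau^CB$ for all large $T$, uniformly in $4\le L\le T$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Both symbols therefore **suppress powers of $\log T$**. All proofs take $T$ large.

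Vector norms $|\cdot|$ are Euclidean and matrix norms $\|\cdot\|$ are operator norms. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$ satisfies
$$c\,e^{-x^2/2}/(1+x)\le\bar\Phi(x)\le e^{-x^2/2},\qquad x\ge0.$$
By (1), $\nu=1/\eta(\beta)\in(1,2]$ satisfies $\nu(\nu-1)\beta^2\le1$, with equality when $\beta\ge1/\sqrt2$.

### 2.2 Econometric environment

Let $\varepsilon_{1-L},\dots,\varepsilon_T$ be independent $\mathcal N(0,I_n)$. The observed presample is $y_t=\varepsilon_t$ for $t\le0$. For $t=1,\dots,T$, lags $\ell=1,\dots,L$, and heads $m=1,\dots,H$,
$$x_{t,\ell}=p_\ell+Wy_{t-\ell},\qquad s^m_{t,\ell}=x_{t,1}^\top F^mx_{t,\ell},\qquad \alpha^m_{t,\ell}=\frac{a^m_\ell e^{s^m_{t,\ell}}}{\sum_ja^m_je^{s^m_{t,j}}},$$
$$h^m_t=\sum_\ell\alpha^m_{t,\ell}x_{t,\ell},\qquad y_t=g_t(\theta)+\varepsilon_t,\qquad g_t(\theta)=b_\mu+\sum_mD^mh^m_t.$$
Here $a^m_\ell=\exp(b^m_\ell)$ is the *lag weight* given by the score bias $b^m_\ell$, and $\theta$ collects all parameters. This is the multi-head model of ADRR, with the biases of their Equation (6) in every head. The kernel $F^m$ is the scaled product of their query and key matrices, and $D^m\in\mathbb R^{n\times d}$ is the product of their output and value matrices.

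**Assumption 1.** *Fix $\beta\ge0$ and $0\le\varphi<1$, with $\varphi>0$ or $n>d$. The parameter set $\Theta$ is given by*
$$WW^\top=I_d,\qquad |b_\mu|,\ |p_\ell|,\ \|D^m\|\le1,\qquad\|F^m\|\le\beta,\qquad\sum_m\|WD^m\|\le\varphi.$$
*The score biases are unrestricted.*

We maintain this assumption throughout. The excluded case, $\varphi=0$ and $n=d$, has a constant conditional mean. When $\varphi=0$ and $n>d$, the series $Wy_t$ is an exogenous leading indicator.

A forecasting rule $Q$ assigns a density $Q_t$ for $y_t$ to each history. If $P_{\theta,t}$ is the true conditional law, its cumulative expected loss in log score and the minimax cost are
$$\mathcal K_T(\theta,Q)=\sum_{t=1}^T\mathbb E_\theta\,\mathrm{KL}(P_{\theta,t}\|Q_t),\qquad R(T,L)=\inf_Q\sup_{\theta\in\Theta}\mathcal K_T(\theta,Q).$$
By the chain rule, $\mathcal K_T$ is the divergence between the two joint laws. It is the risk in Appendix B.4 of ADRR, whose $T-L$ is our $T$.

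Induction on $t$ gives $|x_{t,\ell}|\le(2+\max_s|\varepsilon_s|)/(1-\varphi)$. The event $G=\{\max_s|\varepsilon_s|\le4\sqrt\tau\}$ has $\mathbb P(G^c)\le CT^{-6}$, and on $G$,
$$|x_{t,\ell}|\le\bar x:=\frac{2+4\sqrt\tau}{1-\varphi},\qquad|y_t|\le C\sqrt\tau,\qquad|s^m_{t,\ell}|\le C\tau.\tag{2}$$

## 3 Lower Bounds

### 3.1 A reduction

Whatever the data eventually reveal about the lag weights, a forecaster must have paid for in log score. The following standard inequality makes this precise.

**Lemma 1 (Information bound).** *Let $\sigma$ consist of at most $k$ independent Bernoulli($\varrho$) variables $\sigma_j$. Generate the data from $\theta(\sigma)\in\Theta$, where some but not all lag weights of a head may be zero. For any statistics with $|S_j|\le1$,*
$$R(T,L)\ge\frac1{2k}\Big(\sum_j\mathbb E[(\sigma_j-\varrho)S_j]\Big)^2.$$

*Proof.* A law with zero weights is a total-variation limit of laws with positive weights, by Scheffé's lemma. Divergence is lower semicontinuous, so admitting zero weights does not change $R$.

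Let $Y$ denote the data. The average risk of any rule is at least the mutual information $I(\sigma;Y)$, which by independence is at least $\sum_jI(\sigma_j;Y)$. The variable $(\sigma_j-\varrho)S_j$ is bounded by one and has mean zero under the product of the laws of $\sigma_j$ and $Y$. Pinsker's inequality gives $2I(\sigma_j;Y)\ge(\mathbb E[(\sigma_j-\varrho)S_j])^2$. Now apply Cauchy–Schwarz. □

**A scalar submodel.** Set $b_\mu=0$, $p_\ell=0$, and $W=[I_d\ 0]$. Use one head and set the other $D^m$ to zero. Let $F^1$ have a single possibly nonzero entry, $F^1_{11}=\beta'\le\beta$. Let $D^1$ have first column $\lambda u$, with $|u|=1$, and other columns zero. In this section $z_t$ and $\xi_t$ are the first coordinates of $y_t$ and $\varepsilon_t$. Then
$$u^\top y_t=\lambda h_t+u^\top\varepsilon_t,\qquad h_t=\frac{\sum_\ell a_\ell e^{q_tz_{t-\ell}}z_{t-\ell}}{\sum_\ell a_\ell e^{q_tz_{t-\ell}}},\qquad q_t=\beta'z_{t-1}.\tag{3}$$
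If $\varphi>0$, take $u$ to be the first basis vector and $\lambda\le\varphi$, so that $z_t=\lambda h_t+\xi_t$. If $\varphi=0$, take the last basis vector, so that $z_t=\xi_t$.

### 3.2 The cost of sharpness

**Proposition 1 (Lower bound at every feedback level).** *Under Assumption 1, $R(T,L)\gtrsim\min\{L,T^{\eta(\beta)}\}$.*

*Proof.* Use (3) with $\lambda=1/\tau$ and $\varrho=1/2$.

*Case $\beta\le1/\sqrt2$.* Set $\beta'=0$ and $k=\lfloor\min\{L/2,\sqrt T/\tau^2\}\rfloor$. For $j\le k$, put $a_{2j}=\sigma_j/k$ and $a_{2j-1}=(1-\sigma_j)/k$. The other weights are zero.

Given $\sigma$, the stacked series satisfies $z=\xi+\lambda'Az$ with $\lambda'\in\{0,\lambda\}$. The matrix $A$ has entries in $[0,1/k]$, and its row and column sums are at most one. Hence $\|A\|\le1$, and $A^i(A^{i'})^\top$ has entries in $[0,1/k]$ whenever $i+i'\ge1$. Expanding $(I-\lambda'A)^{-1}$ shows that all entries of $\operatorname{Cov}(z)-I$ are $O(\lambda/k)$. Therefore
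$$\hat a_j=\frac1{\lambda T}\sum_{t=1}^T(u^\top y_t)z_{t-2j}$$
has mean $\sigma_j/k+O(\lambda/k)$. It is a quadratic form, with squared Frobenius norm at most $1/(\lambda^2T)$, in a centered Gaussian vector whose covariance has bounded norm. Its variance is thus at most $C/(\lambda^2T)=o(k^{-2})$. For $S_j=\operatorname{sign}(\hat a_j-1/(2k))$, Chebyshev's inequality gives $\mathbb E[(\sigma_j-\frac12)S_j]\ge1/4$. Lemma 1 yields $R\ge k/32$.

*Case $\beta>1/\sqrt2$.* Set $\beta'=\beta$, $\nu=1/\eta(\beta)$, and
$$k_*=(T/\tau^{13})^{1/\nu},\qquad k=\min\{L-2,\lfloor k_*\rfloor\},\qquad r^2=\frac{\log k_*}{\nu-1/2}.$$
Put $a_2=1$ and $a_\ell=\sigma_\ell$ for $3\le\ell\le k+2$, with the other weights zero. Call such an $\ell$ *pivotal at $t$* if $\max_{s<t}|z_s|\le5\sqrt\tau$, $q_t>0$, and
$$e^{q_tz_{t-\ell}}\ge\tau^2\sum_{2\le j\le k+2,\ j\ne\ell}e^{q_tz_{t-j}}.\tag{4}$$
This event is observed at $t-1$. On it, $\sigma_\ell=1$ implies $z_{t-\ell}-h_t\le10\tau^{-3/2}\le\tau^{-1/2}$. If instead $\sigma_\ell=0$, then $z_{t-\ell}-h_t\ge2\log\tau/q_t\ge3\tau^{-1/2}$.

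Let $S_\ell$ be the sign of $u^\top y_t-\lambda(z_{t-\ell}-2\tau^{-1/2})$ at the first pivotal date, and zero if there is none. The shock at that date is independent of the past and of $\sigma$, so
$$\mathbb E[(\sigma_\ell-\tfrac12)S_\ell]\ge c\tau^{-3/2}\,\mathbb P(\ell\text{ is pivotal at some date}).$$
By Lemma 1, it suffices to show that this probability tends to one uniformly in $\ell$.

Consider the events
$$A_t=\{r\le\beta\xi_{t-1}\le r+1/r,\quad\xi_{t-\ell}\ge\nu r+5\log\tau/r\}.$$
Since $\beta^{-2}+\nu^2=\nu(2\nu-1)$,
$$\mathbb P(A_t)\ge c\tau^{-11}e^{-\nu(\nu-1/2)r^2}=c\tau^2/T.$$
Each $A_t$ is independent of every $A_{t'}$ with $|t-t'|\notin\{0,\ell-1\}$. Their count $N$ therefore has $\mathbb EN\ge c\tau^2$ and $\operatorname{Var}N\le3\mathbb EN$.

Given $A_t$, the sum $\sum_{j\ne\ell}e^{\beta\xi_{t-1}\xi_{t-j}}$, over the range in (4), has mean at most $k_*e^{r^2/2+2}=e^{\nu r^2+2}$. So the expected number of dates at which $A_t$ occurs and this sum exceeds $\tau^2e^{\nu r^2}$ is at most $e^2\tau^{-2}\mathbb EN$. By the Chebyshev and Markov inequalities, with probability $1-O(\tau^{-2})$ some $A_t$ occurs without that excess. At that date, (4) holds with $\xi$ in place of $z$ and $\tau^3$ in place of $\tau^2$.

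On $G$ we have $|z_s|\le5\sqrt\tau$ and $|z_s-\xi_s|\le5/\sqrt\tau$. Replacing $\xi$ by $z$ thus changes each score by $O(1)$ and leaves $q_t$ positive. Hence $\ell$ is pivotal. □

### 3.3 The cost of feedback

The preceding proof waits for rare large queries. With enough feedback, the model produces a large query in every period.

**Proposition 2 (The parameter count is attained).** *Under Assumption 1, suppose that $\beta>0$ and*
$$\frac{\varphi}{1-\varphi}>2+\frac2\beta.\tag{5}$$
*Then $R(T,L)\gtrsim L$. This holds even if $n=d=H=1$ and all parameters except the score biases are known.*

*Proof.* Proposition 1 covers bounded $L$. For the last assertion at bounded $L$, it is enough that two choices of biases give distinct laws for $y_1$ given the presample. Since the cost is nondecreasing in $T$, we may now assume that $T=L$ is large.

Use (3) with $\lambda=\varphi$ and $\beta'=\beta$, so that $z_t=\varphi h_t+\xi_t$. By (5), we can fix $B$ and $\delta\in(0,1/4)$ with
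$$\beta(B-1-\delta)\ge1+2\delta,\qquad\varphi(B+\tfrac12-2\delta)\ge B.\tag{6}$$
Define
$$r=\sqrt{2\tau},\qquad\Delta=\frac{6\log\tau}{\delta r},\qquad N=\tau^{2+12/\delta},\qquad\varrho=\frac1{N\tau},\qquad K=\frac{\tau^4}{\varrho}.$$
Give *short* lags $\ell\le T^{1-\delta}$ the weight $a_\ell=1/\ell$. Give the remaining *long* lags the weight $a_\ell=\sigma_\ell K/T$, with $\sigma_\ell$ independent Bernoulli($\varrho$). The total weight is at most $2K$.

Let $t_0=\lceil(2K)^{1/\delta}\rceil$ and $r_t=\sqrt{2\log\max\{t,t_0\}}$. Consider the presample event
$$E_0=\Big\{(B+1)r_1\le z_0\le(B+1)r_1+1,\quad\sum_{s<0}e^{rz_s}\le2e^{r^2}\Big\}.$$
Its first condition has probability $\gtrsim1$ because $r_1^2=O(\log\tau)$. Its second is independent of the first and has probability at least $1/2$ by Markov's inequality. Thus $\mathbb P(E_0)\gtrsim1$. Until the last paragraph we condition on a presample in $E_0$.

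*Step 1: The level rises.* The function $q\mapsto\log(\sum_ja_je^{qz_{t-j}}/\sum_ja_j)$ is convex, vanishes at zero, and has derivative $h_t$ at $q_t$. Hence, for $q_t>0$ and any short lag $\ell$,
$$h_t\ge z_{t-\ell}-\frac{\log(2K\ell)}{q_t}.\tag{7}$$
Let $E_1$ be the event that $\xi_t\ge-(1+\delta)r_t$ for all $1\le t\le T$, and that for each $t_0<t\le T$ some $\ell\le t^{1-\delta}$ has $\xi_{t-\ell}\ge(1-\delta)r_t$. Then
$$\mathbb P(E_1^c)\le\sum_{t\ge1}\max\{t,t_0\}^{-(1+\delta)^2}+\sum_{t>t_0}\exp\big(-ct^{\delta(1-\delta)}/r_t\big)=o(1).$$

We claim that $\varphi h_t\ge Br_t$ for all $1\le t\le T$ on $E_1$. Suppose this holds before $t$. Then $z_{t-1}\ge(B-1-\delta)r_{t-1}$, which for $t=1$ follows from $E_0$. By (6), $q_t\ge(1+\delta)r_t$.

If $t\le t_0$, apply (7) with $\ell=t$. Since $\log(2Kt)\le(1+\delta)r_t^2/2$, we get $h_t\ge(B+\frac12)r_t$. If $t>t_0$, use the lag supplied by $E_1$. Now $\log(2K\ell)\le r_t^2/2$, and $r_{t-\ell}/r_t\to1$ uniformly, so
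$$h_t\ge Br_{t-\ell}+(1-\delta)r_t-r_t/2\ge(B+\tfrac12-2\delta)r_t.$$
In both cases (6) completes the induction.

Let $M_t=\max_{s<t}z_s$ be the current record. As $M_t\ge h_t$ and $B>1+\delta$, on $E_1$ every $t\in(T/2,T]$ satisfies
$$q_t\ge(1+\delta/2)r,\qquad M_t\ge(1+\delta)r.\tag{8}$$
Whenever (8) holds, $E_0$ implies that all presample observations lie below $M_t-2\Delta$ and that $\sum_{s\le0}e^{r(z_s-M_t)}\le1$.

*Step 2: Few observations come near the record.* For $s\ge1$, put $X_s=\exp\{-r(M_s-z_s)_+\}$. Let $\mathbb E_s$ condition on $\sigma$ and the data before $s$, and let $w=M_s-\varphi h_s$. Then
$$\mathbb E_sX_s=\bar\Phi(w)+e^{-rw+r^2/2}\Phi(w-r).$$
For $w>r$ this is at most $2/T$. For $0\le w\le r$ it is at most $2e^{-w^2/2}$, while
$$\mathbb E_s(z_s-M_s)_+\ge\bar\Phi(w+1/r)/r\ge c\,e^{-w^2/2}/\tau.$$
For $w<0$ we have $X_s\le1$ and $\mathbb E_s(z_s-M_s)_+\ge c$. In every case,
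$$\mathbb E_sX_s\le C\tau\,\mathbb E_s(M_{s+1}-M_s)+2/T.$$
Because $z_s\le\varphi M_s+\xi_s$ and $M_1>0$, we have $M_{T+1}-M_1\le\max_{s\ge1}(\xi_s)_+/(1-\varphi)$. Summing over $s$ gives $\mathbb E\sum_sX_s\le C\tau^{3/2}$. Thus $E_2=\{\sum_{s=1}^TX_s\le\tau^2\}$ has probability $1-o(1)$.

*Step 3: The record reveals the weight at its lag.* Let $\ell_t$ be the lag at which $M_t$ is attained, which is almost surely unique. Call $t\in(T/2,T]$ *regular* if (8) holds, $\ell_t$ is long, and
$$\sum_{1\le s<t}X_s\le\tau^2,\qquad\sum_{\ell\le T^{1-\delta}}\frac{X_{t-\ell}}{\ell}\le\frac KT.\tag{9}$$
Regularity is observed at $t-1$. By the first inequality, the sample dates before the last regular date include at most $\tau^2$ that set a record. They also include at most $\tau^2e^{2r\Delta}=N$ *near-records*, meaning dates $s$ with $z_s\ge M_s-2\Delta$.

Suppose that $t$ is regular and $\sigma_{\ell_t}=1$. Put $\Psi(q)=\sum_\ell a_\ell e^{q(z_{t-\ell}-M_t)}$. Then $\Psi(q_t)\ge K/T$. Since $e^{r(z_s-M_t)}\le X_s$ for $1\le s<t$, (9) and the presample bound give $\Psi(r)\le(K/T)(\tau^2+2)$. By convexity of $\log\Psi$,
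$$(q_t-r)(M_t-h_t)\le\log\Psi(r)-\log\Psi(q_t)\le3\log\tau.$$
With (8), this gives $h_t\ge M_t-\Delta$.

At regular dates let $V_t=\operatorname{sign}\{z_t-\varphi(M_t-2\Delta)\}$, so that $\mathbb E_tV_t=2\Phi(\varphi(h_t-M_t+2\Delta))-1$. There are three cases.

1. If $\sigma_{\ell_t}=1$, then $(\sigma_{\ell_t}-\varrho)\mathbb E_tV_t\ge c\Delta$.
2. If $\sigma_{\ell_t}=0$ and all observations at lags with positive weight lie below $M_t-2\Delta$, then $\mathbb E_tV_t\le0$. The product is nonnegative.
3. Otherwise the product is at least $-\varrho$.

*Step 4: Counting the cases.* Case 3 requires a near-record to occupy a lag with positive weight. Each observation visits each lag at most once. The expected number of dates in case 3 is therefore at most $N(T^{1-\delta}+\varrho T)\le2N\varrho T$.

Let $E_3$ be the event that $|\sum_{\ell\in I}(\sigma_\ell-\varrho)|\le T^{2/3}$ for every interval $I$ of long lags. By Hoeffding's inequality it has probability $1-o(1)$. On $E_1\cap E_2\cap E_3$, the period $(T/2,T]$ splits into at most $\tau^2$ spells with an unchanged record. During each spell, $\ell_t$ runs through an interval. Hence the number of dates with $\ell_t$ long and $\sigma_{\ell_t}=1$ is at least
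$$\varrho(T/2-\tau^2T^{1-\delta})-\tau^2T^{2/3}.$$
The second inequality in (9) fails on at most $(1+\tau)\tau^2T/K\le2\varrho T/\tau$ dates. So case 1 occurs at least $\varrho T/3$ times. Since $\Delta\ge\tau^{-1/2}$,
$$\mathbb E\sum_{t\text{ regular}}(\sigma_{\ell_t}-\varrho)V_t\ge c\Delta\varrho T-2N\varrho^2T=\varrho T(c\Delta-2/\tau)\gtrsim T.$$

Finally, remove the conditioning and define, for each long lag,
$$S_\ell=\tau^{-2}\,\mathbf 1_{E_0}\sum_{t\text{ regular},\ \ell_t=\ell}V_t.$$
Each record visits lag $\ell$ at most once, so $|S_\ell|\le1$. As $\mathbb P(E_0)\gtrsim1$, we have $\sum_\ell\mathbb E[(\sigma_\ell-\varrho)S_\ell]\gtrsim T$. Lemma 1 gives $R\gtrsim T$. □

## 4 Upper Bounds

### 4.1 A Gaussian prior favors sparse lag profiles

Let $\Pi$ make all entries of $W,b_\mu,D^m,F^m,p_\ell$ and $b^m_\ell$ independent standard normal. We use the same symbol for its Bayes forecasting rule. This is a version of the Gaussian block prior of ADRR, without their identifying normalizations. Raising a few biases suppresses all other lags through the softmax, so the prior charges only for the lags that are used.

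**Lemma 2 (Prior mass).** *Fix $A>0$ and $\theta\in\Theta$. Obtain $\tilde\theta$ by replacing each $a^m$ with a vector $\tilde a^m$ that has between $1$ and $N$ nonzero entries, all in $[T^{-A},T^A]$. Then, with constants that may depend on $A$,*
$$\mathcal K_T(\theta,\Pi)\lesssim N+\sum_t\mathbb E_\theta\big[|g_t(\theta)-g_t(\tilde\theta)|^2\mathbf 1_G\big].$$

*Proof.* For any parameter set $\mathcal B$, restrict the Bayes mixture to $\mathcal B$ and apply Jensen's inequality. As in Corollary B.1 of ADRR, this gives
$$\mathcal K_T(\theta,\Pi)\le-\log\Pi(\mathcal B)+\tfrac12\sup_{\theta'\in\mathcal B}\sum_t\mathbb E_\theta|g_t(\theta)-g_t(\theta')|^2.$$
Define $\mathcal B$ by three requirements.

1. The entries of $W,b_\mu,D^m,F^m,p_1$, and of $p_\ell$ for $\ell$ in the support of some $\tilde a^m$, are within $1/T$ of their values in $\theta$.
2. If $\tilde a^m_\ell>0$, then $b^m_\ell$ is within $1/T$ of $\log\tilde a^m_\ell+A'\tau$, for a constant $A'$.
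3. All other coordinates are at most $2\sqrt\tau$ in absolute value.

The first two involve $O(N)$ coordinates, each with prior probability at least $e^{-C\tau^2}$. The third has probability at least $1/2$. Thus $-\log\Pi(\mathcal B)\le CN\tau^2$.

On $G$, the embeddings under $\theta'\in\mathcal B$ are $O(\sqrt\tau)$ and the scores $s^m_{t,\ell}$ are $O(\tau)$, with constants independent of $A'$. Choose $A'$ so that lags outside the support of $\tilde a^m$ receive total attention at most $1/T$. On the support, the scores including biases differ from those of $\tilde\theta$ by a common shift plus $O(\tau/T)$. Hence $|g_t(\theta')-g_t(\tilde\theta)|\le C\tau^{3/2}/T$ on $G$.

Off $G$, use $|g_t(\theta)|+|g_t(\theta')|\le C(\sqrt\tau+\max_s|\varepsilon_s|)$ and Cauchy–Schwarz. The total contribution is $o(1)$. □

To decide how many lags are needed, define for a set $J$ of lags
$$\Omega^m_{t,J}=\frac{|J|^{-1}\sum_{\ell\in J}e^{\nu s^m_{t,\ell}}}{\big(|J|^{-1}\sum_{\ell\in J}e^{s^m_{t,\ell}}\big)^\nu}.$$

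**Lemma 3 (Thinning the context).** *For any integer $k\ge1$ and any $\nu\in(1,2]$, uniformly in $\theta\in\Theta$,*
$$\mathcal K_T(\theta,\Pi)\lesssim k+T\max_{t,m,J}\mathbb E_\theta\big[\min\{1,k^{1-\nu}\Omega^m_{t,J}\}\mathbf 1_G\big].$$
*The maximum is over $J\subseteq\{2,\dots,L\}$ with $|J|>k$, and is zero if there is no such set. In particular, $\mathcal K_T(\theta,\Pi)\lesssim L$.*

*Proof.* Treat each head separately and scale its largest weight to one. By (2), for a large constant $A$, deleting the weights below $T^{-A}$ changes $h_t$ by at most $2\bar x/T$ on $G$. Delete them. Keep lag 1 separate, and divide the other remaining lags into $O(\tau)$ groups within which weights differ by at most a factor of two.

Retain the groups with at most $k$ members. From a larger group $J$ of total weight $a_J$, draw $k$ lags independently with probabilities $a_\ell/a_J$, and give each draw the weight $a_J/k$. The result meets the conditions of Lemma 2 with $N=O(k\tau)$.

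Fix $t$ and data in $G$. Write $Z=\sum a_\ell e^{s_{t,\ell}}$ and $U=\sum a_\ell e^{s_{t,\ell}}x_{t,\ell}$, so that $h=U/Z$. Let $Z_J$ be the part of $Z$ due to $J$, and let tildes denote values after sampling. Put
$$v_\ell=\frac{a_Je^{s_{t,\ell}}}{Z_J}\,(1,\ x_{t,\ell}/\bar x),\qquad\ell\in J.$$
Let $\delta_J$ be the distance between the average of $v_\ell$ over the $k$ draws and its expectation. Then $|\tilde Z-Z|\le Z\max_J\delta_J$ and $|\tilde U-U|\le\bar xZ\max_J\delta_J$. The identity $Z(\tilde h-h)=\tilde U-U-\tilde h(\tilde Z-Z)$ and the bounds $|h|,|\tilde h|\le\bar x$ give
$$|\tilde h-h|^2\le4\bar x^2\sum_J\min\{1,\delta_J^\nu\}.$$

For independent centered real variables and $1\le\nu\le2$, von Bahr and Esseen (1965) prove that $\mathbb E|\sum_iY_i|^\nu\le2\sum_i\mathbb E|Y_i|^\nu$. Apply this to each coordinate. The sampling probabilities are within a factor of two of uniform, so the mean of $\delta_J^\nu$ over the draws is at most $Ck^{1-\nu}\Omega_{t,J}$. Use concavity of $\min\{1,\cdot\}$, average over the data, and sum over dates and heads. Some realization of the draws does at least as well as the average, and Lemma 2 applies to it. □

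### 4.2 Weak feedback

**Proposition 3 (Upper bound near zero feedback).** *Under Assumption 1, if $\varphi\le1/2$, then*
$$\sup_{\theta\in\Theta}\mathcal K_T(\theta,\Pi)\lesssim\min\{L,\ T^{\eta(\beta)+192\beta\varphi+o(1)}\}.$$

*Proof.* Let $\nu=1/\eta(\beta)$ and $\zeta_t=W\varepsilon_t$. The $\zeta_t$ are independent $\mathcal N(0,I_d)$. On $G$ we have $|x_{t,\ell}-\zeta_{t-\ell}|\le2+\varphi\bar x$, and so
$$|s^m_{t,\ell}-\zeta_{t-1}^\top F^m\zeta_{t-\ell}|\le\beta(2+\varphi\bar x)(\bar x+4\sqrt\tau)\le\Gamma:=96\beta\varphi\tau+C\sqrt\tau.$$
Thus $\Omega^m_{t,J}\le e^{2\nu\Gamma}\Omega^0$, where $\Omega^0$ uses the scores $\zeta_{t-1}^\top F^m\zeta_{t-\ell}$. Given $\zeta_{t-1}$, these scores are independent $\mathcal N(0,r^2)$ for $\ell\in J$, with $r\le\beta|\zeta_{t-1}|$. If $r=0$, then $\Omega^0=1$, so consider $r>0$.

Take $k=\lceil T^{1/\nu}e^{2\Gamma}\rceil$. By the last assertion of Lemma 3, we may assume $k<L$. Define $\bar r$ by $k\bar\Phi(\bar r)=8\tau$, so that $\bar r\le\sqrt{2\tau}$ and $e^{-\bar r^2/2}\lesssim1/k$. We distinguish three events.

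First, the chi-squared tail bound gives $\mathbb P(r>\bar r)\lesssim k^{-1/\beta^2}\le k^{1-\nu}$.

Second, suppose that $r\le\bar r$ and fewer than $|J|\bar\Phi(r)/2$ scores exceed $r^2$. By the binomial Chernoff bound, this has probability at most $e^{-\tau}\le k^{1-\nu}$.

On the remaining event, the average in the denominator of $\Omega^0$ is at least $e^{r^2}\bar\Phi(r)/2\gtrsim e^{r^2/2}$. The numerator has conditional mean $e^{\nu^2r^2/2}$. Given $\zeta_{t-1}$, the contribution of this event to the mean of $\Omega^0$ is therefore
$$\lesssim e^{\nu(\nu-1)r^2/2}\le e^{|\zeta_{t-1}|^2/2}.$$
The Gaussian integral of the right side over $|\zeta_{t-1}|\le4\sqrt\tau$ is $O(\tau^{d/2})$.

Lemma 3 now gives $\mathcal K_T\lesssim k+Te^{2\nu\Gamma}k^{1-\nu}\le2k$. □

### 4.3 Soft attention

When attention is soft relative to persistence, the rise in level behind Proposition 2 cannot occur for any lag weights.

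**Proposition 4 (Upper bound for soft attention).** *Under Assumption 1, if $\beta\le(1-\varphi)^2/16$, then*
$$\sup_{\theta\in\Theta}\mathcal K_T(\theta,\Pi)\lesssim\min\{L,\sqrt T\}.$$

*Proof.* Put $\omega=1-\varphi$ and $\kappa=\omega/4$. We first show that $\mathbb Ee^{\kappa|x_{t,\ell}|^2}\le C$.

Fix a head and a date, and scale the lag weights to sum to one. Let $q=F^\top x_{t,1}$, and define $\gamma\ge0$ by $e^{\kappa\gamma^2}=\sum_\ell a_\ell e^{\kappa|x_{t,\ell}|^2}$. Jensen's inequality gives $|\sum_\ell a_\ell x_{t,\ell}|\le\gamma$, and then
$$\mathrm{KL}(\alpha\|a)=q^\top h-\log\sum_\ell a_\ell e^{q^\top x_{t,\ell}}\le|q|(|h|+\gamma).$$
The Gibbs variational inequality gives
$$\kappa|h|^2\le\kappa\sum_\ell\alpha_\ell|x_{t,\ell}|^2\le\mathrm{KL}(\alpha\|a)+\kappa\gamma^2.$$
Together these imply
$$|h|\le\gamma+|q|/\kappa\le\gamma+(\omega/4)|x_{t,1}|.\tag{10}$$

Let $U_t=\max_{\ell,\,s<t}\mathbb Ee^{\kappa|p_\ell+Wy_s|^2}$, so that $1\le U_1\le C$. Write $p_\ell+Wy_t=v+W\varepsilon_t$, where $v$ is known at $t-1$. Integrating out the shock,
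$$\mathbb Ee^{\kappa|p_\ell+Wy_t|^2}=(1-2\kappa)^{-d/2}\,\mathbb Ee^{\kappa|v|^2/(1-2\kappa)}.$$
By (10) and Assumption 1, $|v|/\sqrt{1-2\kappa}\le3+\sum_iw_iY_i$. Each $Y_i$ is either $|x_{t,1}|$ or the $\gamma$ of a head, so $\mathbb Ee^{\kappa Y_i^2}\le U_t$. The constants $w_i\ge0$ satisfy
$$\sum_iw_i\le\frac{\varphi(1+\omega/4)}{\sqrt{1-\omega/2}}\le w:=\frac{1-3\omega/4}{1-\omega/2}<1.$$
By Cauchy–Schwarz, $(3+\sum_iw_iY_i)^2\le9/(1-w)+\sum_iw_iY_i^2$. Hölder's inequality then gives $U_{t+1}\le\max\{U_t,CU_t^w\}$. Hence $U_t\le C$ for all $t$.

Now take $\nu=2$. By Jensen's inequality, $\Omega^m_{t,J}\le|J|^{-1}\sum_{\ell\in J}e^{4|s^m_{t,\ell}|}$. Since $4|s^m_{t,\ell}|\le2\beta(|x_{t,1}|^2+|x_{t,\ell}|^2)$ and $4\beta\le\kappa$, we get $\mathbb E\,\Omega^m_{t,J}\le C$. Apply Lemma 3 with $k=\lceil\sqrt T\rceil$ and with $k=L$. □

## 5 Implications for the Context Length

**Corollary 1 (Minimax cost).** *Under Assumption 1, uniformly in $4\le L\le T$:*

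*(i) if $\beta\le(1-\varphi)^2/16$, then $R(T,L)\asymp\min\{L,\sqrt T\}$;*

*(ii) if $\varphi=0$ and $n>d$, then $R(T,L)=\min\{L,T^{\eta(\beta)}\}\,T^{o(1)}$;*

*(iii) if $\beta>0$ and (5) holds, then $R(T,L)\asymp L$.*

*The rule $\Pi$ attains each rate to the stated precision. For every $(\beta,\varphi)$, $R(T,L)\asymp L$ whenever $L\le T^{\eta(\beta)}$.*

*Proof.* Combine Propositions 1–4 with the last assertion of Lemma 3. □

The linear penalty of ADRR is therefore correct, up to logarithms, for all contexts shorter than $T^{\eta(\beta)}$. In regions (i) and (ii), adding lags beyond that length does not raise the exponent of the cost. In region (iii), a context of length $T$ leaves a worst-case risk per period of at least $(\log T)^{-C}$.

The lower bounds also apply to point forecasts. A forecast $\hat g_t$ defines the rule $\mathcal N(\hat g_t,I_n)$, whose risk is $\frac12\sum_t\mathbb E|\hat g_t-g_t(\theta)|^2$.

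**Example 1 (Persistence and attention interact).** *Let $n=2$, $d=H=1$ and $L=T$. With persistence and constant attention weights, $(\beta,\varphi)=(0,0.9)$, the cost is $T^{1/2+o(1)}$. With mild attention and no feedback, $(\beta,\varphi)=(0.3,0)$, it is again $T^{1/2+o(1)}$. With both, $(\beta,\varphi)=(0.3,0.9)$, condition (5) reads $9>26/3$, and the cost is $T^{1+o(1)}$. Without feedback, no finite sharpness produces that exponent. For instance, $(\beta,\varphi)=(1,0)$ gives $T^{(\sqrt5-1)/2+o(1)}$.*

## 6 Conclusion

In the Gaussian one-layer model, the linear cost of the context can be improved to $\min\{L,\sqrt T\}$ when attention is soft, and to $\min\{L,T^{\eta(\beta)}\}$ when there is no feedback. Neither exponent can be lowered. Under condition (5), only logarithmic improvements are possible.

Two questions remain. The first is the exponent at intermediate feedback. Propositions 1 and 3 show that it tends to $\eta(\beta)$ as $\varphi\to0$, but they do not determine it. The second is where the square-root rate ends as $\varphi\to1$. Our results place that boundary between sharpness of order $(1-\varphi)^2$ and sharpness of order $1-\varphi$.
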